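# SymmPI beyond Compact Groups: Predictive Inference on Infinite Networks and Kazhdan's Property (T)

Claude

*Autonomous unpublished manuscript*

## Abstract

Symmetry of a data distribution is enough to construct valid prediction sets. The SymmPI method of Dobriban and Yu does so by ranking a score against its images under a Haar-random element of a compact group. Infinite networks, such as lattices and trees, have non-compact symmetry groups, so the ranking must use other weights. We determine when this can be done without losing coverage.

For random walk weights on an infinite vertex-transitive graph, the worst-case miscoverage at level $\alpha\le 1/2$ converges to one of three values. The limit is $\alpha$ if the group has Kazhdan's property (T), $2\alpha$ if it is unimodular without property (T), and $1$ otherwise.

Other weights cannot avoid property (T). Diffuse weights that are nearly valid at a single level must approximate averaging over a subgroup with property (T), with a linear error bound that does not depend on the network. The proof rests on a stability theorem for probability measures that are almost idempotent in every representation.

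## 1 Introduction

Distribution-free prediction sets are usually obtained from an invariance of the data. Conformal prediction uses invariance under permutations (Vovk et al., 2005), and SymmPI (Dobriban and Yu, 2023) allows any compact group. One of its main applications is to a finite network whose data distribution is preserved by the automorphisms of the graph. There, the score at the target vertex is ranked among the scores in its orbit, all weighted equally.

Many natural network models are instead invariant on an *infinite* graph, of which a finite part is observed. The observed part need not have any symmetry that moves the target, and an infinite orbit has no uniform distribution. It is natural to rank the target score within a large weighted window. This raises the question that we study:

> For which networks, and which weights, does SymmPI keep its coverage under invariance alone?

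One might expect the answer to involve amenability, which makes large windows almost invariant, or expansion, which makes random walks spread quickly. However, both lattices and trees fail. Our results are as follows.

1. We find the exact limit of the worst-case miscoverage for random walk weights on every infinite, connected, locally finite, transitive graph (Theorem 2). It is $\alpha$, $\min(2\alpha,1)$ or $1$. The nominal level is attained precisely when the group has property (T).

2. We show that any diffuse weights with nearly nominal coverage approximate averaging over a subgroup with property (T) (Theorem 3). This gives a necessary and sufficient condition for a network to admit asymptotically valid weights (Corollary 4).

3. To construct this subgroup, we prove that an almost idempotent probability measure is close to a Kazhdan projection, with a universal linear bound (Theorem 5).

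4. On lattices and regular trees, we show that no diffuse weights improve on $2\alpha$ (Proposition 6).

Section 2 gives background, and Section 3 discusses earlier work. Section 4 states the results, and Section 5 discusses their scope. All proofs are in Section 6.

**Notation.** For a probability vector $w=(w_v)$, we write $w(A)=\sum_{v\in A}w_v$ and $\|w\|_2^2=\sum_v w_v^2$. A sequence of such vectors is *diffuse* if $\|w\|_2\to0$, that is, if the effective sample size $\|w\|_2^{-2}$ diverges. The total variation norm of a signed measure is $\|\cdot\|_1$, and the spectrum of an operator is denoted by $\operatorname{spec}$.

## 2 Preliminaries

### 2.1 Background on Groups and Representations

A *homogeneous network* is a countable set $\mathcal V$ with a transitive permutation group $G$, closed under pointwise convergence, such that the stabilizer $K$ of a fixed vertex $o$ has finite orbits. Then $G$ is locally compact, and $K$ is compact and open. Every closed transitive group of automorphisms of a connected, locally finite graph is an example. So is every countable group acting on itself.

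Let $m$ be the left Haar measure with $m(K)=1$, and let $h(v)$ be the logarithm of the measure of the stabilizer of $v$. The difference $h(gv)-h(v)$ does not depend on $v$, and $G$ is *unimodular* if and only if $h\equiv0$. The mass transport principle (Benjamini et al., 1999) states that
$$\sum_v\Gamma(o,v)=\sum_v\Gamma(v,o)\,e^{h(v)}\tag{1}$$
whenever $\Gamma\ge0$ satisfies $\Gamma(gu,gv)=\Gamma(u,v)$ for all $g,u,v$.

A *representation* $\pi$ is always strongly continuous and orthogonal, on a real Hilbert space. We write $\Pi_H$ for the orthogonal projection onto the vectors fixed by a subgroup $H$, and $\pi(\mu)=\int\pi(g)\,d\mu(g)$. A measure $\mu$ is *symmetric* if it is preserved by $g\mapsto g^{-1}$, in which case $\pi(\mu)$ is self-adjoint.

A representation has *almost invariant vectors* if, for every compact set $Q$ and every $\epsilon>0$, some unit vector is moved by less than $\epsilon$ by each element of $Q$. A group has *property (T)*, or is *Kazhdan*, if every such representation has a nonzero fixed vector. Compact groups and $\mathrm{SL}_3(\mathbb Z)$ are Kazhdan. We use two known results.

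**(F1)** A locally compact Kazhdan group is compactly generated and unimodular. For each compact generating set $Q$, there is $\epsilon>0$ such that $\max_{g\in Q}\|\pi(g)\xi-\xi\|\ge\epsilon\|\xi\|$ for all $\xi$, in every representation without nonzero fixed vectors (Bekka et al., 2008, Section 1.3).

**(F2)** Suppose that $G$ is not Kazhdan. Let $\mu$ be a symmetric probability measure whose support is a compact open generating neighborhood of the identity, on which $\mu$ has a density bounded away from zero. Then there are a representation $\pi$ and a nonzero continuous map $b$ with $b(gg')=b(g)+\pi(g)b(g')$ and $\int b\,d\mu=0$ (Shalom, 2000, Theorem 6.1; see Erschler and Ozawa, 2018, Sections 1–2, for this form).

### 2.2 Invariant Fields and Calibration Weights

A random field $(S_v)_{v\in\mathcal V}$ is *invariant* if $(S_{gv})_v=_d(S_v)_v$ for all $g\in G$. We assume no independence or mixing.

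*Weights* are a $K$-invariant probability vector $w$ on $\mathcal V$. The $K$-invariance is what allows the same rule to be used at every vertex, through the Markov kernel $w(go,gv)=w_v$. We write $w^n$ for the weights given by the $n$-th power of this kernel.

Let $\mu_w$ be the measure on $G$ with $m$-density $g\mapsto w_{go}$. The map $w\mapsto\mu_w$ is a bijection onto the probability measures that are *bi-invariant*, meaning invariant under left and right multiplication by $K$.

Given a representation $\pi$, put $W=\pi(\mu_w)$, so that $W=\Pi_KW\Pi_K$. For a $K$-fixed vector $\xi$, let $\xi_v=\pi(g)\xi$ for any $g$ with $go=v$. Then $W^n\xi=\sum_v(w^n)_v\xi_v$.

In particular, $G$ acts on $L^2$ of the law of any invariant field. In this *Koopman representation*, $W$ maps a $K$-fixed random variable $F$ to its window average $\bar F=\sum_vw_vF_v$. The projection $\Pi_H$ is conditional expectation given the $H$-invariant events.

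**Definition (Distance from a subgroup).** For a subgroup $H\supseteq K$, let
$$d(w,H)=\sup_\pi\|\pi(\mu_w)-\Pi_H\|,$$
where the supremum is over all representations of $G$.

Testing on the indicator of the coset $H$ in $\ell^2(G/H)$ gives
$$1-w(Ho)\le d(w,H).\tag{2}$$

### 2.3 Examples

We will return to four settings.

- **Setting (a): Finite networks.** The set $\mathcal V$ is the orbit of the target in a finite graph.
- **Setting (b): Lattices and trees.** The graph is $\mathbb Z^D$ or a regular tree of degree at least three, and $G$ is its full automorphism group.
- **Setting (c): Hierarchies of unbounded depth.** Each vertex of a tree has one parent and $N\ge2$ children, and $G$ consists of the automorphisms that preserve parenthood.
- **Setting (d): Arithmetic networks.** The graph is a Cayley graph of $G=\mathrm{SL}_3(\mathbb Z)$.

## 3 Related Works

SymmPI and its conditional extension (Shen and Yu, 2026) assume a compact group, and the exact guarantees of Chernozhukov et al. (2018) use a finite one. Barber et al. (2023) study fixed weights and bound the loss of coverage by distances from exchangeability. Barber and Pananjady (2025) give sharp bounds for stationary time series in terms of mixing coefficients. Lunde (2023) considers random walk sampling in graphon models. These bounds for non-exchangeable data depend on features of the distribution, whereas ours depend only on the group and the weights.

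For permutation tests, it is known that a set of transformations that is not a group can give an invalid test (Southworth et al., 2009). An additional random transformation repairs this (Besag and Clifford, 1989; Hemerik and Goeman, 2018). The closest statistical result to ours is Theorem 4 of Ramdas et al. (2023). Using an inequality of Rüschendorf (1982), it shows that averaging out this randomness costs at most a factor of two. Our upper bound of $2\alpha$ is their argument, combined with mass transport. For random walk weights, we identify exactly when the factor is attained, when it disappears, and when the bound fails.

Property (T) is classically equivalent to the approximability of $\Pi_G$ by averages, uniformly over representations (Akemann and Walter, 1981; see also de la Salle, 2016; Druţu and Nowak, 2019). The limit is called a *Kazhdan projection*. Those results concern a given group, while Theorem 5 has to find a subgroup. Exactly idempotent probability measures are Haar measures of compact subgroups (Kawada and Itô, 1940; Pym, 1962). Our approximate version necessarily involves non-compact subgroups, and to our knowledge it is new.

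We borrow several techniques. Gaussian fields were used to detect the failure of property (T) by Connes and Weiss (1980) and Glasner and Weiss (1997). Equivariant harmonic maps were used as martingales by Lee and Peres (2013), and Erschler and Ozawa (2018) applied the martingale central limit theorem to them. We condition on the field as one does for walks in random environments (Kipnis and Varadhan, 1986). Lemma 11 is the rounding scheme of Krivine (1979). The greedy step in Lemma 9 is an energy increment argument, as in proofs of regularity lemmas.

## 4 SymmPI without a Haar Probability Measure

### 4.1 Constructing Prediction Regions

Let the complete data $Z$ be an invariant field, and let $V$ be an equivariant map producing real scores $S=V(Z)$. Then $S$ is also invariant. For an observation function $\mathrm{obs}$ and a level $\alpha\in(0,1)$, define
$$p_w(s)=\sum_vw_v\,1\{s_v\ge s_o\},\qquad T^w(z_{\rm obs})=\{z:\ p_w(V(z))>\alpha,\ \mathrm{obs}(z)=z_{\rm obs}\}.$$

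For finitely supported $w$, the condition $p_w(s)>\alpha$ says that $s_o$ is at most the $(1-\alpha)$-quantile of $\sum_vw_v\delta_{s_v}$. Thus $T^w$ is the SymmPI region with test function $\psi(s)=s_o$ and with $w$ in place of the uniform distribution on the orbit. If $V$ is also local, such as a message-passing network of finite depth, only a finite part of the network is used.

We study the *worst-case miscoverage*
$$M_\alpha(w)=\sup\{P(p_w(S)\le\alpha):\ S\text{ is an invariant real field}\}.$$
Every invariant real field can occur as the scores, by taking $V$ to be the identity.

### 4.2 Theoretical Properties

#### 4.2.1 Coverage Guarantee

We begin with a sufficient condition, proved in Section 6.1.

**Proposition 1 (Coverage guarantee).** *For all weights $w$ and every subgroup $H\supseteq K$,*
$$M_\alpha(w)\le\alpha+3\,d(w,H)^{2/3}.$$

On a graph, let $J$ be the kernel of the lazy random walk, which stays put with probability $1/2$ and otherwise moves to a uniformly chosen neighbor. The *random walk weights* are $w^{(n)}=J^{2n}(o,\cdot)$. On a finite connected transitive graph, they converge to the uniform weights of SymmPI. On an infinite graph, there are three possibilities.

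**Theorem 2 (Coverage trichotomy).** *Let $G$ be a closed transitive group of automorphisms of an infinite, connected, locally finite graph, and let $\alpha\in(0,1)$.*

1. *If $G$ is Kazhdan, then $M_\alpha(w^{(n)})\to\alpha$. Moreover, $M_\alpha(w^{(n)})\le\alpha+3e^{-cn}$ for some $c>0$ depending only on the network.*
2. *If $G$ is unimodular and not Kazhdan, then $M_\alpha(w^{(n)})\le2\alpha$ for all $n$, and $M_\alpha(w^{(n)})\to\min(2\alpha,1)$.*
3. *If $G$ is not unimodular, then $M_\alpha(w^{(n)})=1$ for all sufficiently large $n$.*

See Section 6.2 for the proof. Thus a nominal 90% region has limiting worst-case coverage 90%, 80% or 0%.

In the second case, we construct invariant fields in which most vertices lie near the median of their own windows. Keeping such a field on a fraction just below $2\alpha$ of the vertices, and lowering all other scores, leaves almost all of the kept vertices uncovered.

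#### 4.2.2 Extension: Arbitrary Weights

One could hope to do better with other weights, perhaps asymmetric or spread over many scales. Our next result, proved in Section 6.4, describes all diffuse weights that succeed.

**Theorem 3 (Valid weights come from Kazhdan subgroups).** *For each $\alpha\in(0,1)$, there is $C_\alpha\ge1$ with the following property. On any homogeneous network, if $M_\alpha(w)\le\alpha+\varepsilon$ with $\varepsilon\ge0$, then there is a Kazhdan subgroup $H\supseteq K$ such that*
$$1-w(Ho)\le d(w,H)\le C_\alpha(\varepsilon+\|w\|_2).$$

Some term measuring diffuseness is needed, since any weights with $w_o>\alpha$ give a trivial region that always covers.

By Proposition 1 and Theorem 3, a diffuse sequence is asymptotically valid if and only if its distance from the family of Kazhdan subgroups tends to zero. In particular, asymptotic validity at one level implies it at all levels. We also obtain a criterion for the network, proved in Section 6.5.

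**Corollary 4 (Networks that admit valid weights).** *Let $N^*$ be the supremum of $|Ho|$ over Kazhdan subgroups $H\supseteq K$.*

1. *If $N^*=\infty$, there is a diffuse sequence of finitely supported weights with $M_\alpha\to\alpha$ for every $\alpha\in(0,1)$.*
2. *If $N^*<\infty$, then $M_\alpha(w)\ge\alpha+1/(2C_\alpha)$ whenever $\|w\|_2\le1/(4C_\alpha\sqrt{N^*})$.*

The main difficulty in Theorem 3 is that approximate coverage yields only approximate operator identities, while property (T) is an exact statement about a subgroup. The following result, proved in Section 6.3, bridges this gap.

**Theorem 5 (Almost idempotent measures).** *On any homogeneous network, let $\beta=\sup_\pi\|W-W^*W\|$, where $W=\pi(\mu_w)$. There is a Kazhdan subgroup $H\supseteq K$ with*
$$d(w,H)\le2^{22}\beta.$$

The order is optimal, since the triangle inequality gives $\beta\le3d(w,H)$ for every $H$. Taking $K$ trivial, the theorem applies to every probability measure on every countable group.

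### 4.3 Examples Revisited

**Setting (a).** Uniform weights have $d(w,G)=0$, so Proposition 1 recovers the coverage bound of Dobriban and Yu for vertex scores. Theorem 3 is a converse whose constant does not depend on the size of the graph.

**Setting (b).** These groups are unimodular and not Kazhdan. Here, random walk weights are asymptotically minimax among diffuse weights, by the next result, proved in Section 6.6.

**Proposition 6 (Lattices and trees).** *In Setting (b), every diffuse sequence of weights has $\liminf M_\alpha\ge\min(2\alpha,1)$.*

**Setting (c).** The group is not unimodular, so random walk weights eventually have worst-case coverage zero. However, the stabilizer of the $k$-th ancestor of $o$ is compact, and its orbit through $o$ has $N^k$ elements. Uniform weights on this orbit are valid. For $k=2$, this is a two-layer hierarchical model of the kind studied by Dobriban and Yu.

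**Setting (d).** Finite subgroups of $\mathrm{SL}_3(\mathbb Z)$ have bounded order, so Haar measures of compact subgroups give only a bounded effective sample size. Random walk weights are diffuse, and their excess miscoverage decays exponentially in $n$, uniformly over all invariant distributions.

## 5 Conclusion and Discussion

For calibration with fixed weights on homogeneous networks, property (T) takes over the role that compactness plays in SymmPI.

Our lower bounds concern this form of calibration, and not every prediction method. For instance, inequality (3) below shows that randomly moving the center of the window gives valid coverage on any unimodular graph. This is the device of Ramdas et al. (2023), and its output depends on the random center.

Two questions remain open. Can the best limiting miscoverage over all diffuse weights lie strictly between $\alpha$ and $2\alpha$? What replaces Theorem 3 for connected non-compact groups, where the relevant subgroups need not be open?

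## 6 Proofs

### 6.1 Proof of Proposition 1

Take any $d>d(w,H)$ and put $\eta=d+d^{2/3}$. It suffices to show $M_\alpha(w)\le\alpha+3d^{2/3}$. We may assume $d\le1$ and $\alpha+\eta<1$, since otherwise this bound is trivial.

Let $S$ be invariant, and let $\mathcal I$ be the $\sigma$-algebra of $H$-invariant events. Choose an $\mathcal I$-measurable conditional quantile $q$ with
$$P(S_o>q\mid\mathcal I)\le\alpha+\eta\le P(S_o\ge q\mid\mathcal I).$$
The variable $F=1\{S_o\ge q\}$ is $K$-fixed, and $F_v=1\{S_v\ge q\}$ for $v\in Ho$. On the event $\{S_o\le q\}$, inequality (2) gives
$$p_w(S)\ge\sum_{v\in Ho}w_vF_v\ge WF-d.$$
If also $p_w(S)\le\alpha$, then $\Pi_HF-WF\ge\eta-d=d^{2/3}$. Since $\|(W-\Pi_H)F\|\le d$, Chebyshev's inequality bounds the probability of this by $d^{2/3}$. Hence
$$P(p_w(S)\le\alpha)\le\alpha+\eta+d^{2/3}\le\alpha+3d^{2/3}.\qquad\square$$

### 6.2 Proof of Theorem 2

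We start with two lemmas.

**Lemma 7.** *Let $H\supseteq K$ be Kazhdan. Let $u$ be finitely supported weights such that $u_o\ge1/2$, and $\mu_u$ is symmetric with support generating $H$. Then $d(u^n,H)\le e^{-cn}$ for some $c>0$.*

*Proof.* The operator $\pi(\mu_u)$ is self-adjoint, and it is positive semidefinite because $u_o\ge1/2$. It is the identity on the range of $\Pi_H$ and zero on the kernel of $\Pi_K$. For a $K$-fixed unit vector $\xi$ with $\Pi_H\xi=0$, (F1) gives
$$1-\langle\pi(\mu_u)\xi,\xi\rangle=\tfrac12\sum_vu_v\|\xi_v-\xi\|^2\ge\tfrac12\epsilon^2\min\{u_v:u_v>0\},$$
with $\epsilon$ independent of $\pi$. The spectral theorem finishes the proof. $\square$

Let $\Psi$ be a map from $\mathcal V$ to a Hilbert space such that $\|\Psi(gu)-\Psi(gv)\|=\|\Psi(u)-\Psi(v)\|$ for all $g,u,v$. Its *Gaussian field* is the centered Gaussian field $X$ with covariance $\langle\Psi(u),\Psi(v)\rangle$. The increments of $X$ have an invariant law, although $X$ itself need not.

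**Lemma 8.** *If $p_w(X)\to1/2$ in probability along a diffuse sequence of weights, then $\liminf M_\alpha(w)\ge\min(2\alpha,1)$ along that sequence.*

*Proof.* Fix $0<\theta<\min(2\alpha,1)$ and $c>1/2$ with $\theta c<\alpha$. For $t>0$, the kernel
$$t^{-1}\exp\bigl(-t\|\Psi(u)-\Psi(v)\|^2/2\bigr)$$
is positive semidefinite and invariant. It is therefore the covariance of an invariant centered Gaussian field $X^t$.

As $t\to0$, we have $\operatorname{Var}(X^t_u-X^t_v)\to\|\Psi(u)-\Psi(v)\|^2$. So $(X^t_v-X^t_o)_v$ converges in law to $(X_v-X_o)_v$ in $\mathbb R^{\mathcal V}$. The function $p_w$ is upper semicontinuous, so $\{p_w<c\}$ is open. By the portmanteau theorem, we can choose $t=t(w)$ such that $P(p_w(X^t)<c)\to1$.

Let $\zeta_v$ be i.i.d. Bernoulli$(\theta)$ variables, independent of $X^t$. The field $S_v=\zeta_v\exp(X^t_v)$ is invariant. On the event $\{\zeta_o=1\}$,
$$p_w(S)=\sum_vw_v\zeta_v1\{X^t_v\ge X^t_o\}.$$
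Given $X^t$, the sum on the right has mean $\theta p_w(X^t)$ and variance at most $\|w\|_2^2$. It is thus at most $\alpha$ with probability tending to one. Hence $\liminf M_\alpha(w)\ge\theta$. $\square$

We now prove the theorem. The graph is regular, so $J$ is a symmetric positive semidefinite contraction on $\ell^2(\mathcal V)$. It has no nonzero fixed vector, because the graph is infinite and connected. Hence $w^{(n)}$ is diffuse.

Let $\kappa$ be the bi-invariant measure associated with $J(o,\cdot)$. Its support is compact and open, contains $K$, and generates $G$. If $G$ is unimodular, then $\kappa$ is symmetric, since inversion preserves $m$ and $J(o,g^{-1}o)=J(go,o)=J(o,go)$.

**Part 1.** By (F1), $G$ is unimodular. Lemma 7 and Proposition 1 give the upper bound. For i.i.d. uniform scores and any diffuse sequence, $p_w(S)-(1-S_o)\to0$ in probability. Therefore $\liminf M_\alpha\ge\alpha$.

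**Part 2, upper bound.** Let $S$ be invariant, and put $q_u(v)=\sum_xJ^n(u,x)1\{S_x\ge S_v\}$. Draw $U\sim J^n(o,\cdot)$ independently of $S$. By (1) and the symmetry of $J$, for all $t\ge0$,
$$P(q_U(o)\le t)=\mathbb E\sum_vJ^n(o,v)\,1\{q_o(v)\le t\}\le t.\tag{3}$$
The inequality holds for each fixed $S$, because $q_o(v)$ is the upper tail probability at $S_v$ under $J^n(o,\cdot)$.

Since $p:=p_{w^{(n)}}(S)=\mathbb E[q_U(o)\mid S]$, Jensen's inequality yields
$$\alpha P(p\le\alpha)\le\mathbb E(2\alpha-p)_+\le\mathbb E(2\alpha-q_U(o))_+\le\int_0^{2\alpha}t\,dt=2\alpha^2.$$

**Part 2, lower bound.** Apply (F2) to $\kappa$. For $k\in K$, left invariance gives $0=\int b(kg)\,d\kappa(g)=b(k)$. So $\Psi(go)=b(g)$ is well defined and nonconstant. It satisfies $\Psi(gv)=b(g)+\pi(g)\Psi(v)$. Hence its distances are invariant, and $\sum_yJ(v,y)\Psi(y)=\Psi(v)$ for all $v$.

Let $X$ be the Gaussian field of $\Psi$. Almost surely, $\sum_yJ(v,y)X_y=X_v$ for all $v$. Let $(Y_k)$ be an independent lazy walk started at $o$. Given $X$, the variables $D_k=X_{Y_k}-X_{Y_{k-1}}$ are martingale differences. Their conditional variances are $F_{Y_{k-1}}$, where
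$$F_v=\sum_yJ(v,y)(X_y-X_v)^2.$$
By connectedness and transitivity, $\Psi(y)\ne\Psi(o)$ for some neighbor $y$ of $o$. Thus $F_o>0$ almost surely.

Let $\pi_0$ be the Koopman representation of the increments of $X$, and set $\sigma^2=\Pi_GF_o$. This is a function of $X$, and it is almost surely positive and finite. The operator $\pi_0(\kappa)$ is a positive semidefinite contraction whose fixed vectors are the $G$-fixed ones. Its powers therefore converge strongly to $\Pi_G$. For $k\le l$,
$$\mathbb E[(F_{Y_k}-\sigma^2)(F_{Y_l}-\sigma^2)]=\langle\pi_0(\kappa)^{l-k}(F_o-\sigma^2),\,F_o-\sigma^2\rangle,$$
which tends to zero as $l-k\to\infty$. Hence $n^{-1}\sum_{k<n}F_{Y_k}\to\sigma^2$ in $L^2$.

Unconditionally, the $D_k$ are identically distributed with finite fourth moment. It follows that
$$a_n(X):=\mathbb E\Big[\Big|\frac1n\sum_{k<n}F_{Y_k}-\sigma^2\Big|+\frac1{n^2}\sum_{k\le n}D_k^4\ \Big|\ X\Big]\to0\quad\text{in }L^1.$$

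Every subsequence has a further subsequence along which $a_n(X)\to0$ almost surely. Fix such a realization of $X$. Along this subsequence, the conditional variances of the array $(D_k/\sqrt n)_{k\le n}$ have sum converging in probability to $\sigma^2>0$. The fourth moment term gives Lindeberg's condition. These are the hypotheses of the martingale central limit theorem (Billingsley, 1995, Theorem 35.12), so $(X_{Y_n}-X_o)/\sqrt n$ converges in law to $\mathcal N(0,\sigma^2)$.

We conclude that
$$p_{w^{(n)}}(X)=P(X_{Y_{2n}}\ge X_o\mid X)\to1/2$$
in probability. Lemma 8 completes this part.

**Part 3.** Taking $\Gamma=J$ in (1) gives $\mathbb Ee^{h(Y_1)}=1$ for the lazy walk $(Y_k)$. Since $h\not\equiv0$ and the graph is connected, $h$ is nonzero at some neighbor of $o$, while $h(o)=0$. Strict convexity of the exponential gives $\mathbb Eh(Y_1)<0$. The increments of $h(Y_k)$ are i.i.d., so $P(h(Y_{2n})\ge0)\le\alpha$ for all large $n$. Fix such an $n$.

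Let $U$ be uniform on $[0,1]$, and let $S_v$ be the fractional part of $U+h(v)/L$. This field is invariant, because each $g\in G$ shifts $h$ by a constant. As $L\to\infty$, with probability tending to one, $S_v-S_o=h(v)/L$ throughout the finite support of $w^{(n)}$. On that event,
$$p_{w^{(n)}}(S)=P(h(Y_{2n})\ge0)\le\alpha.\qquad\square$$

### 6.3 Proof of Theorem 5

For a symmetric bi-invariant probability measure $\mu$, write $\Delta_\mu=I-\pi(\mu)$. We say that $\mu$ has *gap $(\lambda,\gamma)$* if $\operatorname{spec}\Delta_\mu\subseteq[0,\lambda]\cup[\gamma,2]$ in every representation. The key step is to halve $\lambda$ by a small reweighting of $\mu$.

**Lemma 9.** *Suppose that $\mu$ has gap $(\lambda,\gamma)$, where $\gamma\le1$ and $0<\lambda\le2^{-16}\gamma$. Then there is a symmetric bi-invariant probability measure $\mu'$ with $\|\mu'-\mu\|_1\le4\lambda$ that has gap $(\lambda/2,\gamma-4\lambda)$.*

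*Proof.* Write $\Delta=\Delta_\mu$. In each representation, let $E$ be the spectral subspace of $\Delta$ for $[0,\lambda]$, and call its unit vectors *slow*. A slow vector satisfies $\|\Delta\xi\|\le\lambda$. It is also $K$-fixed, because $\Delta=I$ on the kernel of $\Pi_K$.

Let $\Phi$ be the set of functions
$$\varphi(g)=\tfrac12\bigl(1+\langle\pi(g)\xi,\xi\rangle\bigr),$$
over all representations $\pi$ and slow vectors $\xi$. These functions are symmetric, bi-invariant and $[0,1]$-valued. Each is itself the diagonal matrix coefficient of a slow vector, namely $(1\oplus\xi)/\sqrt2$ in the sum of the trivial representation and $\pi$.

*Step 1: products.* For unit vectors $x,y$ in representations $\pi,\pi'$, expanding the integrand shows that
$$\Delta(x\otimes y)=\Delta x\otimes y+x\otimes\Delta y-\int(\pi(g)x-x)\otimes(\pi'(g)y-y)\,d\mu(g).$$
We have $\int\|\pi(g)x-x\|^2d\mu=2\langle\Delta x,x\rangle\le2\|\Delta x\|$, and likewise for $y$. The Cauchy–Schwarz inequality then gives
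$$\|\Delta(x\otimes y)\|^{1/2}\le\|\Delta x\|^{1/2}+\|\Delta y\|^{1/2}.$$
So a tensor product $z$ of at most 16 slow vectors has $\|\Delta z\|\le2^8\lambda$.

The gap also holds in the tensor product representation, so $t\le\lambda+t^2/\gamma$ on the spectrum of $\Delta$ there. Therefore
$$\langle\Delta z,z\rangle\le\lambda+\|\Delta z\|^2/\gamma\le\lambda+2^{16}\lambda^2/\gamma\le2\lambda.$$
Matrix coefficients multiply under tensor products. Hence
$$\int\rho\,d\mu\ge1-2\lambda\quad\text{for every product }\rho\text{ of at most 16 members of }\Phi.\tag{4}$$

*Step 2: reweighting.* There is a product $\rho$ of at most 15 members of $\Phi$, possibly the empty product, such that
$$\int\rho\,(1-\varphi)\,d\mu\le\lambda/8\quad\text{for all }\varphi\in\Phi.\tag{5}$$
Otherwise, starting from $\rho=1$, we could append 16 factors in turn, each lowering the integral by more than $\lambda/8$. This would contradict (4).

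Set $\mu'=\rho\mu/\int\rho\,d\mu$ and $\Delta'=\Delta_{\mu'}$. The measure $\mu'$ is symmetric and bi-invariant. By (4), $\|\mu'-\mu\|_1\le4\lambda$ and $\int\rho\,d\mu\ge1/2$. By (5), every slow vector $\xi$, with associated function $\varphi$, satisfies
$$\langle\Delta'\xi,\xi\rangle=2\int(1-\varphi)\,d\mu'\le\lambda/2.$$
For unit vectors $x\in E^\perp$, we have $\langle\Delta'x,x\rangle\ge\gamma-4\lambda$.

*Step 3: the new gap.* Let $\lambda/2<t<\gamma-4\lambda$, and write $x=x_1+x_2$ with $x_1\in E$ and $x_2\in E^\perp$. By self-adjointness, the cross terms cancel in
$$\langle(\Delta'-t)x,\,x_2-x_1\rangle=\langle(\Delta'-t)x_2,x_2\rangle-\langle(\Delta'-t)x_1,x_1\rangle\ge c\|x\|^2,$$
where $c=\min(t-\lambda/2,\ \gamma-4\lambda-t)>0$. Since $\|x_2-x_1\|=\|x\|$, the self-adjoint operator $\Delta'-t$ is bounded below, and hence invertible. $\square$

We now prove the theorem. Put $\lambda=6\beta$. If $\lambda>2^{-18}$, take the compact group $H=K$, for which $d(w,K)\le2\le2^{22}\beta$. Assume from now on that $\lambda\le2^{-18}$.

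Let $\mu_0$ be the average of $\mu_w$ and its image under inversion, and let $W_0=\pi(\mu_0)=(W+W^*)/2$. Both $W$ and $W^*$ are within $\beta$ of $W^*W$. Hence $\|W-W_0\|\le\beta$, and
$$\|W_0-W_0^2\|\le\|W_0-W^*W\|+\|W^*W-W_0^2\|\le3\beta.$$
It follows that, in every representation,
$$\operatorname{spec}\Delta_{\mu_0}\subseteq[0,\lambda]\cup[1-\lambda,1+\lambda].\tag{6}$$

If $\lambda=0$, set $\nu=\mu_0$. Otherwise, apply Lemma 9 repeatedly, starting from the gap $(\lambda,1/2)$. This gives measures $\mu_j$ with gaps $(2^{-j}\lambda,\gamma_j)$, where
$$\gamma_j\ge\tfrac12-8\lambda\ge\tfrac14,\qquad\|\mu_{j+1}-\mu_j\|_1\le4\cdot2^{-j}\lambda.$$
The hypothesis $2^{-j}\lambda\le2^{-16}\gamma_j$ holds at every step. The $\mu_j$ converge in total variation to a symmetric bi-invariant probability measure $\nu$ with $\|\nu-\mu_0\|_1\le8\lambda$.

The spectra of two self-adjoint operators lie within their norm distance of each other. Letting $j\to\infty$ shows that $\nu$ has gap $(0,1/4)$. Comparing with (6) then gives
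$$\operatorname{spec}\Delta_\nu\subseteq\{0\}\cup[1-9\lambda,1+9\lambda].$$

Let $H$ be the subgroup generated by the support of $\nu$. By bi-invariance, it contains $K$ and is therefore open. The identity $2\langle\Delta_\nu\xi,\xi\rangle=\int\|\pi(g)\xi-\xi\|^2d\nu$ shows that the kernel of $\Delta_\nu$ is the range of $\Pi_H$. Therefore
$$\|\pi(\nu)-\Pi_H\|\le9\lambda\quad\text{for all }\pi,\tag{7}$$
and $d(w,H)\le\beta+8\lambda+9\lambda=103\beta$.

Finally, let $\pi_1$ be a representation of $H$ without nonzero fixed vectors. Since $H$ is open, $\pi_1$ is a subrepresentation of the restriction to $H$ of the induced representation of $G$. The projection $\Pi_H$ vanishes on this subrepresentation, so (7) gives $\|\pi_1(\nu)\|\le9\lambda<1$. Almost invariant vectors would force this norm to equal one. Thus $H$ is Kazhdan. $\square$

### 6.4 Proof of Theorem 3

Put $\tau=\varepsilon+\|w\|_2$. Throughout, $C$ denotes a constant that depends only on $\alpha$ and may change from line to line. Since $K$ is Kazhdan and $d(w,K)\le2$, we may assume that $\tau$ is smaller than any given positive constant depending on $\alpha$. Recall that a bar denotes the window average.

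We first turn the coverage assumption into an approximate identity.

**Lemma 10.** *If $A,B$ are jointly invariant $[-1,1]$-valued fields and $0<\delta\le1/2$, then*
$$\left|\mathbb E\,\frac{\bar B\,(A_o-\bar A)}{1+\delta\bar A}\right|\le\frac{C\tau}{\delta},\tag{8}$$
*and consequently*
$$|\mathbb E\,\bar B(A_o-\bar A)|\le C\tau/\delta+4\delta\,\mathbb E|\bar A\bar B|.\tag{9}$$

*Proof.* Let $a=\min(\alpha,1-\alpha)$. Put $f_v=(1+\delta A_v)/2\in[1/4,3/4]$ and $k_v=aB_v/8$. Given $(A,B)$, draw the scores $S_v$ independently, with density
$$\begin{cases}(1-\alpha)(1-f_v)-k_v&\text{on }(0,1),\\ f_v&\text{on }(1,2),\\ \alpha(1-f_v)+k_v&\text{on }(2,3).\end{cases}$$
These three numbers are nonnegative and sum to one. The field $S$ is invariant.

Define the nonincreasing function $R(s)=\sum_vw_vP(S_v\ge s\mid A,B)$. For $s\in[1,2]$,
$$R(s)=\alpha(1-\bar f)+\bar k+(2-s)\bar f.$$
Put $s^*=2-\alpha+\bar k/\bar f$. Since $|\bar k/\bar f|\le a/2$, we have $s^*\in[1,2-a/2]$ and $R(s^*)=\alpha$. Moreover,
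$$P(S_o\ge s^*\mid A,B)=\alpha+k_o-f_o\bar k/\bar f.\tag{10}$$

For $s\in[s^*,3]$, we have
$$\alpha-R(s)\ge\frac{\min(s,2)-s^*}{4}\ge\frac{a(s-s^*)}{16}.$$
Given $(A,B)$ and $S_o=s$, the variable $p_w(S)$ has mean within $w_o$ of $R(s)$ and variance at most $\|w\|_2^2$. Its mean squared distance from $R(s)$ is thus at most $2\|w\|_2^2$. The density of $S_o$ is at most one, so Chebyshev's inequality gives
$$P(S_o\ge s^*,\ p_w(S)>\alpha)\le\int_0^\infty\min\Big\{1,\frac{512\|w\|_2^2}{a^2x^2}\Big\}dx\le\frac{46\|w\|_2}{a}.$$

Since $P(p_w(S)\le\alpha)\le\alpha+\varepsilon$, it follows that $P(S_o\ge s^*)\le\alpha+C\tau$. Transitivity gives $\mathbb Ek_o=\mathbb E\bar k$, so (10) yields
$$\mathbb E[\bar k\,(1-f_o/\bar f)]\le C\tau.$$
Replacing $B$ by $-B$ gives the same bound for the absolute value. Since $f_o/\bar f-1=\delta(A_o-\bar A)/(1+\delta\bar A)$, this is (8).

Inequality (9) follows from $|A_o-\bar A|\le2$ and $|1-(1+\delta\bar A)^{-1}|\le2\delta|\bar A|$. $\square$

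The next lemma lets us pass from bounded fields to arbitrary representations.

**Lemma 11 (Krivine's rounding).** *Let $c_0=(2/\pi)\operatorname{arsinh}(1)$. For any $K$-fixed unit vectors $\xi,\eta$ in a representation, there are jointly invariant $\{\pm1\}$-valued fields $A,B$ with $\mathbb EA_uB_v=c_0\langle\xi_u,\eta_v\rangle$ for all $u,v$.*

*Proof.* Put $c=\operatorname{arsinh}(1)$ and $a_j=(c^{2j+1}/(2j+1)!)^{1/2}$. The vectors
$$\xi'_u=\bigoplus_{j\ge0}a_j\,\xi_u^{\otimes(2j+1)},\qquad\eta'_v=\bigoplus_{j\ge0}(-1)^ja_j\,\eta_v^{\otimes(2j+1)}$$
have norm one and an invariant joint Gram matrix. They satisfy $\langle\xi'_u,\eta'_v\rangle=\sin(c\langle\xi_u,\eta_v\rangle)$.

Let $A_u,B_v$ be the signs of centered Gaussian variables with this Gram matrix as covariance. Signs of Gaussian variables with correlation $t$ have correlation $(2/\pi)\arcsin t$. Since $c<\pi/2$, the claim follows. $\square$

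**Step 1: finding the subgroup.** For the fields of Lemma 11,
$$\mathbb E\,\bar B(A_o-\bar A)=c_0\langle\xi,(W-W^*W)\eta\rangle.$$
The norm of $W-W^*W$ is determined by $K$-fixed vectors, so (9) with $\delta=\sqrt\tau$ gives $\beta\le C\sqrt\tau$. By Theorem 5, there is a Kazhdan subgroup $H\supseteq K$ with
$$d:=d(w,H)\le C\sqrt\tau.$$
We may thus assume $d\le c_0/24$. It remains to improve this to $d\le C\tau$.

**Step 2: the mass outside the orbit.** Let $r=1-w(Ho)$, so that $r\le d\le1/4$. The sets $gHo$ form an invariant partition of $\mathcal V$. Give its blocks independent fair signs, and let $A_v=B_v$ be the sign of the block containing $v$.

The variable $1-A_o\bar A$ lies in $[0,2r]$ and has mean $r$. Hence
$$\bar A(A_o-\bar A)=A_o\bar A\,(1-A_o\bar A)\ge\tfrac12(1-A_o\bar A)\ge0.$$
Now (8) with $\delta=1/2$ gives $r\le C\tau$.

**Step 3: the linear bound.** Take any $K$-fixed unit vectors $\xi,\eta$ in a representation, and let $A,B$ be as in Lemma 11.

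Since $H$ is compactly generated, it is generated by finitely many double cosets of $K$. So there are weights $u$ satisfying the hypotheses of Lemma 7. Averaging the identity of Lemma 11 against $w$ and against $u^n$, and letting $n\to\infty$, gives
$$c_0\langle\xi,(W-\Pi_H)\eta\rangle=\langle A_o,(W-\Pi_H)B_o\rangle.\tag{11}$$
The right side is computed in the Koopman representation of $(A,B)$.

The variables $A'=(I-\Pi_H)A_o/2$ and $B'=(I-\Pi_H)B_o/2$ are $K$-fixed and bounded by one. They therefore define jointly invariant $[-1,1]$-valued fields. They are annihilated by $\Pi_H$, so $\|WA'\|,\|WB'\|\le d$. Inequality (9) with $\delta=1/2$ then gives
$$|\langle A',WB'\rangle|\le C\tau+3d^2.$$

Now decompose
$$W-\Pi_H=(W-I)\Pi_H+\Pi_H(W-I)(I-\Pi_H)+(I-\Pi_H)W(I-\Pi_H).$$
Since $\mu_w(H)=1-r$, each of the first two terms has norm at most $2r$. Thus the absolute value of (11) is at most
$$4r+4|\langle A',WB'\rangle|\le C\tau+12d^2.$$

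The norm of $W-\Pi_H$ is determined by $K$-fixed vectors. Taking the supremum over representations and over $\xi,\eta$ gives $c_0d\le C\tau+12d^2$. As $12d\le c_0/2$, we obtain $d\le C\tau$. Together with (2), this proves the theorem. $\square$

### 6.5 Proof of Corollary 4

Suppose that $N^*=\infty$. For a Kazhdan subgroup $H\supseteq K$, choose $u$ as in Lemma 7. Then $d(u^n,H)\to0$. Applying this in $\ell^2(\mathcal V)$ shows that
$$\|u^n\|_2\to\|\Pi_H\delta_o\|=|Ho|^{-1/2},$$
where the limit is zero for an infinite orbit. A diagonal choice of $H$ and $n$ gives a diffuse sequence with $d\to0$. Proposition 1 gives $\limsup M_\alpha\le\alpha$, and i.i.d. uniform scores give $\liminf M_\alpha\ge\alpha$.

Suppose that $N^*<\infty$. Apply Theorem 3 with $\varepsilon=(M_\alpha(w)-\alpha)_+$. By the Cauchy–Schwarz inequality, $w(Ho)\le\sqrt{N^*}\|w\|_2$. Therefore
$$\varepsilon\ge\frac1{C_\alpha}-2\sqrt{N^*}\,\|w\|_2\ge\frac1{2C_\alpha}.\qquad\square$$

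### 6.6 Proof of Proposition 6

In both cases, we verify the hypothesis of Lemma 8.

For $\mathbb Z^D$, take $o=0$ and $\Psi(v)=v$. Then $X_v=\langle\vartheta,v\rangle$ for a standard Gaussian vector $\vartheta$. The map $v\mapsto-v$ belongs to $K$, so $w_v=w_{-v}$. Hence $p_w(X)=(1+w_o)/2$ almost surely, and this tends to $1/2$.

For a regular tree, let $\Psi(v)\in\ell^2(\text{edges})$ be the indicator of the path from $o$ to $v$. Then $\|\Psi(u)-\Psi(v)\|^2$ is the graph distance, and $X_o=0$.

Draw $U,U'$ independently from $w$. Balls are finite, so diffuseness forces their distances from $o$ to diverge in probability. The group $K$ is transitive on spheres, so the paths to $U$ and $U'$ share more than $k$ edges with probability at most $2^{-k}$. Thus the correlation of $X_U$ and $X_{U'}$, given $(U,U')$, tends to zero in probability.

It follows that $\mathbb Ep_w(X)\to1/2$ and
$$\mathbb Ep_w(X)^2=P(X_U\ge0,\ X_{U'}\ge0)\to1/4.$$
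Hence $p_w(X)\to1/2$ in probability. $\square$
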